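\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KP}{\mathrm{KP}}
\newcommand{\rhoeq}{\rho_{\mathrm{eq}}}

\title{A Short Stability Proof for Receding Horizon\\ Traffic Routing Games with Affine Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider populations of vehicles that repeatedly solve a finite horizon routing game and carry out the first move of a Nash equilibrium. The latencies are affine, the local costs are smooth and convex, and there are no shared capacity constraints. Benenati and Grammatico proved that the distribution with every vehicle at its destination is asymptotically stable, provided that vehicles cannot wait elsewhere and the terminal costs grow fast enough with the travel time along a known path. We give a short, self-contained proof of their theorem with the same threshold. An equilibrium is compared with two shorter plans: the empty plan and the unused part of the previous equilibrium. Under the same assumptions, the two comparisons yield an explicit exponential rate that does not depend on the horizon.
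\end{abstract}

\begin{IEEEkeywords}
Traffic control, Potential games, Receding horizon control
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{P}{lanning} only a few junctions ahead makes congestion-aware routing cheaper to compute, but it does not ensure that anyone arrives. Drivers who keep revising their routes in response to each other may postpone the end of the trip forever. A receding horizon routing scheme therefore needs a stability guarantee.

\emph{Related work:} Game models of route choice go back to Wardrop \cite{wardrop}, and a formulation in which decisions are taken junction by junction appears in \cite{calderone}. For a model of the latter kind with affine latencies, Benenati and Grammatico \cite[Thm.~1]{bg} proved that sufficiently steep terminal costs make the receding horizon Nash equilibrium control stabilizing. We know of no other proof of this theorem. Theirs recasts the vehicle flows as a constrained linear system and reduces the game to an optimal control problem through a potential function and \cite[Thm.~2]{scutari}. It then uses three further lemmas \cite[Lemmas~9--11]{bg} and a controllability result \cite[Prop.~2.16]{rawlings} to verify the hypotheses of a general stability theorem for model predictive control (MPC) \cite[Thm.~2.19]{rawlings}. Potentials were combined with MPC theory earlier for demand-side management \cite{hall22}, and later for games with disturbances \cite{patra}. Guarantees that need no potential are available for strongly monotone games with stable linear dynamics \cite{hall26,tatarenko}; the routing game need not be strongly monotone.

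\emph{Contributions:} We prove \cite[Thm.~1]{bg} in full, using only elementary properties of convex functions. The argument is simpler in three respects:
\begin{itemize}
\item In Section~\ref{sec:model}, we keep the vehicle distributions as variables. The distance from the target is then twice the mass that is away from its destination, and all this mass must pay for a road. This observation replaces \cite[Lemmas~9, 10]{bg}.
\item In Section~\ref{sec:potential}, we read the potential as a sum of travel costs at loads that never exceed $\frac{N+1}{2N}$, where $N$ is the number of populations. Evaluating the latency at this one point gives the threshold of \cite{bg}. It replaces the estimate of a coupled quadratic form in \cite[Lemma~11]{bg}.
\item In Section~\ref{sec:stability}, we obtain both the upper bound on the potential and its decrease from one comparison with shorter plans. No MPC stability theorem or controllability result is needed. The assumptions of \cite[Thm.~1]{bg} then give an explicit exponential rate, which is not stated there.
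\end{itemize}

The underlying ideas are inherited. The potential, the threshold and the use of a known path to extend a plan are from \cite{bg}. Potentials for congestion games go back to \cite{rosenthal,monderer}, and a form equivalent to our way of writing this one occurs in \cite[Prop.~1]{hall22}. The fact that equilibria minimize a smooth convex potential is contained in \cite{neyman}. Reusing the previous plan, and turning proportional bounds into exponential decay, are classical in MPC \cite{mayne,rawlings}. We prove every one of these facts that we use.

\section{Notation}
For a finite set $S$, $\Delta(S)\subset\R^S$ is the set of probability vectors on $S$, and $\delta_s\in\Delta(S)$ is the unit mass at $s$. The entry of a vector $x$ at index $s$ is $[x]_s$ or $x_s$, and $\|x\|_1$ is the sum of the absolute values of the entries. A superscript $i$ refers to agent $i$. Omitting it stacks the variables of all agents, and the superscript $-i$ stacks those of all agents but $i$.

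\section{Traffic routing as a Nash equilibrium problem}
\label{sec:model}
We recall the model of \cite[Sec.~V]{bg}. The road network is a finite directed graph $(\mc N,\mc E)$ with at least two nodes. Each agent $i\in\mc I:=\{1,\dots,N\}$ is a population of vehicles with a common destination $d_i\in\mc N$. It knows one way to get there from every node.

\begin{assumption}\label{as:graph}
Every node $a$ has a loop $(a,a)\in\mc E$. For each $i\in\mc I$, a map $\KP_i:\mc N\to\mc N$ is given such that $(a,\KP_i(a))\in\mc E$ for all $a$, $\KP_i(d_i)=d_i$, and the iterates of $\KP_i$ take every node to $d_i$.
\end{assumption}

\subsection{System dynamics}
A \emph{state} $\rho=(\rho^i)_{i\in\mc I}$ lists the distributions $\rho^i\in\Delta(\mc N)$ of the populations. The target state is $\rhoeq:=(\delta_{d_i})_{i\in\mc I}$. A \emph{move} of agent $i$ is a vector $M^i\in\Delta(\mc E)$ with
\begin{equation}\label{eq:nowait}
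M^i_{(a,a)}=0\quad\text{for all }a\neq d_i,
\end{equation}
so that vehicles can wait only at their destination. It leads from $\rho^i$ to $\rho^i_+$, where
\begin{equation}\label{eq:dyn}
[\rho^i]_a=\sum_{b:(a,b)\in\mc E}M^i_{(a,b)},\quad
[\rho^i_+]_b=\sum_{a:(a,b)\in\mc E}M^i_{(a,b)}.
\end{equation}
A \emph{plan} of length $h\geq0$ from $\rho$ is a sequence $\omega=(M_1,\dots,M_h)$ of joint moves, the first starting at $\rho$ and each later one starting where its predecessor ends. We write $\rho_\omega$ for its final state. The empty plan from $\rho$ has $h=0$ and $\rho_\omega=\rho$.

The \emph{known-path move} $K^i(\rho^i)$ puts mass $[\rho^i]_a$ on the edge $(a,\KP_i(a))$ for each node $a$. It satisfies \eqref{eq:nowait}, because $d_i$ is the only fixed point of $\KP_i$. Hence plans of every length exist from every state.

\subsection{Control objective}
Under a joint move $M$, the load on edge $e$ is $\sigma_e(M):=\frac1N\sum_{j}M^j_e$ and the travel time is $\ell_e(\sigma_e(M))$.

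\begin{assumption}\label{as:latency}
The latencies are $\ell_e(\sigma)=\tau_e+k_e\sigma$, with $\tau_e=k_e=0$ on loops and $\tau_e>0$, $k_e\geq0$ on all other edges.
\end{assumption}

Let $\tau:=(\tau_e)_{e\in\mc E}$, let $\tau_{\min}$ be its smallest positive entry, and let $\bar k:=\max_e k_e$. We denote by $[\mu_i]_a$ the free-flow time from $a$ to $d_i$ along the known path. Thus $[\mu_i]_{d_i}=0$ and
\begin{equation}\label{eq:mu}
[\mu_i]_a=\tau_{(a,\KP_i(a))}+[\mu_i]_{\KP_i(a)}\quad\text{for all }a\in\mc N.
\end{equation}
Fix a horizon $T\geq1$. A plan $\omega$ of length $T$ costs agent $i$
\begin{multline}\label{eq:cost}
J_i(\omega):=f_i^F(\rho^i_\omega)\\
+\sum_{t=1}^T\Big(f_i^S(M_t^i)+\sum_{e\in\mc E}M^i_{t,e}\,\ell_e(\sigma_e(M_t))\Big).
\end{multline}
The local stage cost $f_i^S$ and the terminal cost $f_i^F$ are tied to the known path as follows.

\begin{assumption}\label{as:cost}
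For each $i\in\mc I$, the functions $f_i^S:\R^{\mc E}\to\R$ and $f_i^F:\R^{\mc N}\to\R$ are convex and differentiable, and $f_i^S$ is non-negative on moves. There are constants $L_S\geq0$ and $m_F>0$ such that, for all $i\in\mc I$ and $\rho^i\in\Delta(\mc N)$,
\begin{align*}
f_i^S(K^i(\rho^i))&\leq L_S\,\tau^\top K^i(\rho^i),\\
f_i^F(\rho^i)&=\varphi_i(\mu_i^\top\rho^i),
\end{align*}
where $\varphi_i(0)=0$ and $\varphi_i(s)-\varphi_i(s')\geq m_F(s-s')$ whenever $s\geq s'\geq0$.
\end{assumption}

In particular, $f_i^F\geq0$ on $\Delta(\mc N)$ and $f_i^F(\delta_{d_i})=0$.

\subsection{Nash equilibrium problem}
Let $\Omega_i(\rho)$ be the set of sequences $\omega^i$ of $T$ consecutive moves of agent $i$ from $\rho^i$. It is non-empty, compact and convex, and the plans of length $T$ from $\rho$ form the product $\Omega(\rho):=\prod_i\Omega_i(\rho)$.

\begin{definition}
A plan $\omega_*\in\Omega(\rho)$ is a Nash equilibrium (NE) of the game $\mc G(\rho)$ if $\omega_*^i$ minimizes $J_i(\cdot,\omega_*^{-i})$ over $\Omega_i(\rho)$ for every $i\in\mc I$.
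\end{definition}

\begin{remark}\label{rem:dictionary}
The variables of \cite{bg} are $x^i=\rho^i-\delta_{d_i}$ and $u^i=M^i-\delta_{(d_i,d_i)}$. Their constraint $(x^i,u^i)\in\mathbb Z_i$ says that $M^i$ is a move from $\rho^i$, and their update $x^i_+=Bu^i$ is the second equation in \eqref{eq:dyn}. As $\rho^i$ is linear in $M^i$, their stage cost $f_i^S(x^i,u^i)$ is a convex differentiable function of $M^i$ alone. Their input $u_i^{\mathrm{kp}}$ is $K^i(\rho^i)-\delta_{(d_i,d_i)}$,\footnote{This is its definition in words in \cite{bg}. The formula displayed there subtracts the unit mass at the destination a second time. We read this as a misprint, since the input would otherwise be infeasible.} and their quantities $(\tau_i^{\mathrm{kp}})^\top x^i$ and $(\mu_i^{\mathrm{kp}})^\top x^i$ equal $\tau^\top K^i(\rho^i)$ and $\mu_i^\top\rho^i$. Finally, their $\sigma_i^F$ is $\varphi_i$, and their $L_S$-Lipschitz function $\sigma_i^S$ vanishes at $0$, so $\sigma_i^S(s)\leq L_Ss$ for $s\geq0$. The hypotheses of \cite[Thm.~1]{bg} therefore imply Assumptions~\ref{as:graph}--\ref{as:cost}.
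\end{remark}

\section{Receding horizon game}
\subsection{A potential for plans of any length}
\label{sec:potential}
Let each agent count its own traffic in full and that of the others at half weight. The load it then perceives is
\begin{equation}\label{eq:half}
\tilde\sigma^i_e(M):=\frac1N\Big(M^i_e+\frac12\sum_{j\neq i}M^j_e\Big)\in\Big[0,\frac{N+1}{2N}\Big].
\end{equation}
We define the potential of a plan of any length $h\geq0$ as the total cost at these loads:
\begin{align*}
g_i(M)&:=f_i^S(M^i)+\sum_{e\in\mc E}M^i_e\,\ell_e(\tilde\sigma^i_e(M)),\\
p(\omega)&:=\sum_{i\in\mc I}\Big(f_i^F(\rho^i_\omega)+\sum_{t=1}^h g_i(M_t)\Big).
\end{align*}
All the terms are non-negative. The right endpoint in \eqref{eq:half} accounts for the last term of the threshold in \cite{bg}, namely
\begin{equation}\label{eq:threshold}
m_F\geq1+L_S+\frac{\bar k(N+1)}{2N\tau_{\min}}.
\end{equation}
Under this condition, a step along the known paths saves enough terminal cost to pay for itself. The proofs are in the Appendix.

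\begin{lemma}\label{le:append}
Let Assumptions~\ref{as:graph}--\ref{as:cost} and \eqref{eq:threshold} hold. Appending the joint known-path move to a plan does not increase $p$.
\end{lemma}

This lets us compare an equilibrium with plans that are too short to be played in the game.

\begin{lemma}\label{le:compare}
Let Assumptions~\ref{as:graph}--\ref{as:cost} and \eqref{eq:threshold} hold. For every state $\rho$, the game $\mc G(\rho)$ has a NE, and each NE $\omega_*$ satisfies $p(\omega_*)\leq p(\omega)$ for all plans $\omega$ from $\rho$ of length at most $T$.
\end{lemma}

\subsection{Stability of the closed loop}
\label{sec:stability}
A \emph{closed-loop trajectory} is a sequence of states $(\rho_n)_{n\geq0}$ such that, for each $n$, the first move of some NE of $\mc G(\rho_n)$ leads to $\rho_{n+1}$. The choice among equilibria is arbitrary.

We apply Lemma~\ref{le:compare} twice. The empty plan shows that the potential of the current NE is at most a constant times the mass away from the destinations. The unused part of that NE shows that the next potential is smaller by at least $\tau_{\min}$ times the same mass. The potential thus loses a fixed fraction of its value at every step. The constant in question is
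\[
\Lambda:=\max_{i\in\mc I,\,a\in\mc N}f_i^F(\delta_a),
\]
and $\Lambda\geq m_F\tau_{\min}\geq\tau_{\min}$ under \eqref{eq:threshold}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:graph}--\ref{as:cost} and \eqref{eq:threshold} hold. For every horizon $T\geq1$ and every initial state $\rho_0$, each closed-loop trajectory satisfies, for all $n\geq0$,
\begin{equation}\label{eq:rate}
\|\rho_n-\rhoeq\|_1\leq\frac{\Lambda}{\tau_{\min}}\Big(1-\frac{\tau_{\min}}{\Lambda}\Big)^{n}\|\rho_0-\rhoeq\|_1.
\end{equation}
In particular, $\rhoeq$ is exponentially stable, and hence asymptotically stable, on the whole state space.
\end{theorem}

Since $x=\rho-\rhoeq$, Theorem~\ref{thm:main} contains \cite[Thm.~1]{bg} by Remark~\ref{rem:dictionary}. Like that result, it concerns the distributions in \eqref{eq:dyn}. It makes no claim about the sampled positions of finitely many vehicles.

\begin{remark}
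The same proof covers two variants. First, \eqref{eq:edge} below is used only on the edges of the known paths. The ratio $\bar k/\tau_{\min}$ in \eqref{eq:threshold} can thus be lowered to the largest $k_e/\tau_e$ over those edges, loops excluded. Second, $p$ does not depend on $T$, so \eqref{eq:rate} also holds for time-varying horizons $T_n\geq1$ with $T_{n+1}\geq T_n-1$.
\end{remark}

\section{Conclusion}
With affine latencies and local costs that satisfy the conditions of Benenati and Grammatico, a Nash equilibrium of the routing game minimizes the potential among all plans no longer than the horizon. Two applications of this fact prove their stability theorem and give an exponential rate that is uniform in the horizon and in the choice of equilibria.

\appendix[Proofs of Section IV]

\begin{proof}[Proof of Lemma~\ref{le:append}]
On every edge, loops included, $k_e\leq\bar k\tau_e/\tau_{\min}$. By \eqref{eq:half} and \eqref{eq:threshold}, every joint move $M$ thus satisfies
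\begin{equation}\label{eq:edge}
\ell_e(\tilde\sigma^i_e(M))\leq\tau_e+k_e\tfrac{N+1}{2N}\leq(m_F-L_S)\tau_e.
\end{equation}
Let the appended move $K$ lead from $\rho$ to $\rho_+$, and put $s_i:=\tau^\top K^i$. Assumption~\ref{as:cost} and \eqref{eq:edge} give $g_i(K)\leq m_Fs_i$. Averaging \eqref{eq:mu} with the weights $[\rho^i]_a$ gives $\mu_i^\top\rho^i=s_i+\mu_i^\top\rho^i_+$. Hence, again by Assumption~\ref{as:cost},
\[
f_i^F(\rho^i)-f_i^F(\rho^i_+)\geq m_Fs_i\geq g_i(K).
\]
Summing over $i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:compare}]
The terms of $\sum_jg_j(M)$ that contain $k_e$ add up to
\[
\frac{k_e}{N}\sum_{j\leq l}M^j_eM^l_e=\frac{k_e}{2N}\Big[\Big(\sum_jM^j_e\Big)^2+\sum_j(M^j_e)^2\Big].
\]
The right side shows that the differentiable function $p$ is convex on $\Omega(\rho)$. On the left, the terms involving agent $i$ sum to $k_eM^i_e\sigma_e(M)$, as in \eqref{eq:cost}. Thus $p-J_i$ does not depend on $\omega^i$, and a minimizer of $p$ on the compact set $\Omega(\rho)$ is a NE.

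Conversely, if $\omega_*$ is a NE, then $\omega_*^i$ minimizes $p(\cdot,\omega_*^{-i})$ on the convex set $\Omega_i(\rho)$. For $\omega\in\Omega(\rho)$, each summand below is therefore non-negative, and convexity gives
\[
p(\omega)-p(\omega_*)\geq\sum_{i\in\mc I}\nabla_{\omega^i}p(\omega_*)^\top(\omega^i-\omega_*^i)\geq0.
\]
By Lemma~\ref{le:append}, a shorter plan can be extended to length $T$ without increasing $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W_n$ be the potential of the NE used at time $n$, let $M$ be its first move, and put
\[
r_n:=\sum_{i\in\mc I}\sum_{a\neq d_i}[\rho^i_n]_a=\tfrac12\|\rho_n-\rhoeq\|_1.
\]
By \eqref{eq:nowait}, none of this mass uses a loop, so
\begin{equation}\label{eq:lower}
W_n\geq\textstyle\sum_ig_i(M)\geq\tau_{\min}r_n.
\end{equation}
Lemma~\ref{le:compare} for the empty plan from $\rho_n$, Jensen's inequality and $f_i^F(\delta_{d_i})=0$ give
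\begin{equation}\label{eq:upper}
W_n\leq\textstyle\sum_if_i^F(\rho^i_n)\leq\sum_{i,a}[\rho^i_n]_af_i^F(\delta_a)\leq\Lambda r_n.
\end{equation}
Deleting $M$ from the NE leaves a plan of length $T-1$ from $\rho_{n+1}$. Lemma~\ref{le:compare} for this plan, \eqref{eq:lower} and \eqref{eq:upper} give
\begin{align*}
W_{n+1}&\leq W_n-\textstyle\sum_ig_i(M)\\
&\leq W_n-\tau_{\min}r_n\leq(1-\tau_{\min}/\Lambda)W_n.
\end{align*}
Therefore $\tau_{\min}r_n\leq W_n\leq(1-\tau_{\min}/\Lambda)^n\Lambda r_0$, which is \eqref{eq:rate}.
\end{proof}

\end{document}
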